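# SHARP REGULARITY OF THE CONTROLS GENERATED BY A GLOBAL METHOD FOR CONVEX MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Enkhbat's algorithm for maximizing a strongly convex terminal functional of a linear control system is studied, with all steps performed exactly. Suppose that the control set is compact, the input matrix has full column rank, the coefficients have Hölder smoothness $s$, and the terminal function is of class $C^{2,\alpha}$, $0<\alpha\le1$. We show that the generated controls have $L_1$ modulus of continuity $O(\tau^\beta)$, $\beta=\min\{\alpha s,\,2\alpha/(1+\alpha)\}$, uniformly along the run, with an extra factor $\ln^\alpha(1/\tau)$ when $s=2/(1+\alpha)>1$. Examples show that this estimate, including the logarithm, is sharp for all $s$ and $\alpha$. For every $\alpha<1$ we construct a single-input problem with Lipschitz coefficients whose optimal control is constant, although every generated control switches infinitely often.

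**Keywords and phrases.** Global optimization, optimal control, level surface, chattering, bounded variation.

2020 Mathematics Subject Classification. Primary 49M05; Secondary 49J30, 49N60, 90C26.

**1. Introduction.** In [4], Enkhbat extended his algorithm for convex maximization [3] to linear control systems with a strongly convex terminal function $\varphi$, and showed that it produces a maximizing sequence of measurable controls. Each of these controls has to be represented and integrated. It is therefore natural to ask whether the conclusion can be strengthened to controls of bounded variation, or to controls with finitely many switchings.

We answer this question in the Hölder scale, for systems whose input matrix has full column rank. With Lipschitz coefficients and a locally Lipschitz Hessian $\varphi''$, the variations of the iterates are uniformly bounded for every compact control set. If $\varphi''$ is only Hölder continuous, every iterate can have infinite variation, even when the coefficients are constant and the optimal control is a polynomial.

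Section 2 recalls the problem and the algorithm. Section 3 contains the upper estimates. In Section 4, we construct terminal functions that force the algorithm to select prescribed controls. In Section 5, we use them to prove matching lower bounds.

**2. The control problem and the algorithm.** Let $U\subset\mathbb R^r$ be nonempty and compact, and let $V$ be the set of measurable functions $u:[0,1]\to U$. Controls that agree almost everywhere are identified. The problem is

$$J(u)=\varphi(x(u))\to\max,\qquad u\in V,\tag{2.1}$$

where $x(u)\in\mathbb R^n$ is the state at time $1$ of the system

$$\dot x=A(t)x+B(t)u+g(t)\tag{2.2}$$

with a given initial state and integrable $g$. If $F$ is the fundamental matrix, then

$$x(v)-x(u)=\int_0^1G(t)\big(v(t)-u(t)\big)\,dt,\qquad G(t)=F(1)F^{-1}(t)B(t).$$

We use two standard facts, recalled in [4, Section 5]. The reachable set $D=\{x(u):u\in V\}$ is convex and compact. A control $u$ solves the linearized problem

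$$\langle p,x(u)\rangle\to\max,\qquad u\in V,\tag{2.3}$$

if and only if $u(t)$ maximizes $\langle G(t)^Tp,\cdot\rangle$ over $U$ for almost every $t$. Denote the value of (2.3) by $h(p)$, and put

$$\pi(y)=h(\varphi'(y))-\langle\varphi'(y),y\rangle.$$

The following method [4, Algorithms 4.3 and 5.2] rests on Strekalovsky's optimality condition [9].

**ALGORITHM 2.1**

**STEP 1.** Take $u^0\in V$ for which $x(u^0)$ does not minimize $\varphi$ on $\mathbb R^n$, and put $k=0$.

**STEP 2.** Find a global maximizer $y_k$ of $\pi$ on the surface $\varphi(y)=J(u^k)$.

**STEP 3.** If $\pi(y_k)\le0$, stop.

**STEP 4.** Let $u^{k+1}$ solve (2.3) with $p=\varphi'(y_k)$. Increase $k$ by one and return to Step 2.

The controls $u^k$ with $k\ge1$ are called the iterates. For $s=m+\vartheta$, with an integer $m\ge0$ and $0<\vartheta\le1$, let $\operatorname{Lip}^s$ denote the functions on $[0,1]$ whose $m$th derivative is $\vartheta$-Hölder.

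**DEFINITION 2.2.** Let $s>0$ and $0<\alpha\le1$. Problem (2.1) belongs to the class $\mathcal P(s,\alpha)$ if

(a) $A,B\in\operatorname{Lip}^s$, and $B(t)$ has rank $r$ for every $t$;

(b) $\varphi$ is strongly convex and locally of class $C^{2,\alpha}$.

Condition (a) implies that $G\in\operatorname{Lip}^s$ and $|G(t)w|\ge\gamma|w|$ for some $\gamma>0$. We measure the regularity of a control by

$$E_u(\tau)=\int_0^{1-\tau}|u(t+\tau)-u(t)|\,dt.$$

A control has bounded variation exactly when $E_u(\tau)=O(\tau)$, and the constant in this estimate bounds the variation. We say that a control has finitely many switchings if it is a step function.

For constant coefficients and a polytope $U$ in general position, solutions of (2.3) have finitely many switchings by the classical theorem in [7]. Smoothness alone gives no such conclusion. For $A=0$, $B=(\sigma,1)^T$, $U=[-1,1]$ and $p=(1,0)$, a solution is $\operatorname{sign}\sigma$, where $\sigma$ may be any smooth function. Bounded variation can be enforced by a penalty [2].

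Growth conditions such as (3.2) below are familiar in stability theory, where they come from hypotheses on the switching function or from controllability [5, 8, 10]. We make no such hypotheses. The growth will follow from the global maximization in Step 2.

Throughout, $c$ and $C$ denote positive constants, $e_1$ is the first coordinate vector, and

$$q=1+\frac1\alpha,\qquad s_\alpha=\frac2{1+\alpha},\qquad
\omega(\tau)=\begin{cases}\tau^{\alpha s}\ln^\alpha(e/\tau)&\text{if }s=s_\alpha>1,\\ \tau^{\alpha\min\{s,s_\alpha\}}&\text{otherwise.}\end{cases}\tag{2.4}$$

Note that $q\ge2$, and that $q$ and $1+\alpha$ are conjugate exponents.

**3. Regularity of the iterates.** We first convert an estimate for the reachable set into an estimate for controls.

**LEMMA 3.1.** *Assume condition (a) of Definition 2.2. Let $u\in V$ and a unit vector $\nu$ satisfy*

$$\langle\nu+z,\,x(v)-x(u)\rangle\le K|z|^{1+\alpha}\qquad(v\in V,\ |z|\le1/2).\tag{3.1}$$

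*Then, with $\sigma=G^T\nu$,*

$$\Delta(v):=\int_0^1\langle\sigma,u-v\rangle\,dt\ge c\,\|v-u\|_1^{\,q}\qquad(v\in V),\tag{3.2}$$

*where $c$ depends only on $K$, $\alpha$, $n$, $\gamma$ and $\operatorname{diam}D$. In particular, $u$ is the only solution of (2.3) with $p=\nu$.*

**PROOF.** Taking $z=0$ shows that $u$ solves (2.3), so the integrand in (3.2) is nonnegative. After enlarging $K$ to at least $2\operatorname{diam}D$, inequality (3.1) holds for all $z$.

Let $e$ be a unit vector and $\rho>0$. Apply (3.1) with $z=\rho e$ to the control that equals $v$ where $\langle e,G(v-u)\rangle>0$ and equals $u$ elsewhere. We get

$$\rho\int_0^1\langle e,G(v-u)\rangle_+\,dt\le\Delta(v)+K\rho^{1+\alpha}.$$

Summation over the coordinate vectors and their negatives gives

$$\rho\gamma\|v-u\|_1\le2n\big(\Delta(v)+K\rho^{1+\alpha}\big).$$

For $v\ne u$, the choice $\rho^\alpha=\gamma\|v-u\|_1/(4nK)$ yields (3.2). $\square$

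**LEMMA 3.2.** *For a problem in $\mathcal P(s,\alpha)$, every iterate $u=u^{k+1}$ satisfies (3.1) with $\nu=\varphi'(y_k)/|\varphi'(y_k)|$ and with $K$ independent of $k$.*

**PROOF.** Put $\ell_k=J(u^k)$ and $\ell^*=\max J$. Convexity gives $\ell_{k+1}\ge\ell_k+\pi(y_k)$. Hence $\ell_k\in[\ell_0,\ell^*]$ and $0<\pi(y_k)\le\ell^*-\ell_0$.

For $p\ne0$ and $\ell>\min\varphi$, the system

$$\varphi'(y)=\lambda p,\qquad\varphi(y)=\ell,\qquad\lambda>0$$

has a unique solution $y(p,\ell)$, $\lambda(p,\ell)$, because it characterizes the maximizer of $\langle p,\cdot\rangle$ on $\{\varphi\le\ell\}$. Its Jacobian with respect to $(y,\lambda)$ is nonsingular, since $\langle p,\varphi''(y)^{-1}p\rangle>0$. By the implicit function theorem, $y$ and $\lambda$ are locally of class $C^{1,\alpha}$. Consequently the functions

$$\Psi_k(p)=\langle p,\,y(p,\ell_k)-x(u)\rangle+\frac{\pi(y_k)}{\lambda(p,\ell_k)}$$

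are bounded in $C^{1,\alpha}$ on $1/2\le|p|\le3/2$, uniformly in $k$.

Step 2 gives $\pi(y(p,\ell_k))\le\pi(y_k)$, which is the second inequality in

$$0\le h(p)-\langle p,x(u)\rangle\le\Psi_k(p).$$

Both inequalities are equalities at $p=\nu$. Thus $\Psi_k$ and its gradient vanish at $\nu$, and $\Psi_k(\nu+z)\le K|z|^{1+\alpha}$ for $|z|\le1/2$. This proves (3.1). $\square$

**THEOREM 3.3.** *For every run of Algorithm 2.1 on a problem in $\mathcal P(s,\alpha)$, there is a constant $C$ such that all iterates satisfy*

$$E_{u^k}(\tau)\le C\,\omega(\tau)\qquad(0<\tau\le1).\tag{3.3}$$

*In particular, their variations are uniformly bounded if $\alpha=1$ and $s\ge1$.*

**PROOF.** Since $s_\alpha<2$, we may assume $s\le2$. Fix an iterate $u$ and the function $\sigma$ supplied by the two lemmas. All constants below are independent of the iterate. Write $\delta_\tau f(t)=f(t+\tau)-f(t)$.

Apply (3.2) to the control equal to $u(t+\tau)$ for $t\le1-\tau$ and to $u(t)$ afterwards. Since $\langle\sigma(t+\tau),\delta_\tau u(t)\rangle\ge0$ almost everywhere, we obtain

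$$c\,E_u(\tau)^q\le\int_0^{1-\tau}\langle\delta_\tau\sigma,\delta_\tau u\rangle\,dt.\tag{3.4}$$

If $s\le1$, the right side is at most $C\tau^sE_u(\tau)$. Thus $E_u(\tau)\le C\tau^{\alpha s}$, as required.

Let $1<s\le2$. Extend $\sigma$ to $\mathbb R$ by its tangent lines at $0$ and $1$, and extend $u$ by zero. Put

$$I(\tau)=\int_{\mathbb R}\langle\delta_\tau\sigma,\delta_\tau u\rangle\,dt,\qquad Z(\tau)=1+\frac{|I(\tau)|}{\tau^2}.$$

The number $I(\tau)$ differs from the right side of (3.4) by $O(\tau^2)$. As $q\ge2$, it follows that

$$\int_{\mathbb R}|\delta_\tau u|\,dt\le E_u(\tau)+C\tau\le C\tau^{2/q}Z(\tau)^{1/q}.\tag{3.5}$$

The parallelogram identity and translation invariance give

$$4I(\tau)=I(2\tau)+\int_{\mathbb R}\langle\delta_\tau^2\sigma,\delta_\tau^2u\rangle\,dt.$$

Here $|\delta_\tau^2\sigma|\le C\tau^s$ and $\int|\delta_\tau^2u|\le2\int|\delta_\tau u|$. Using (3.5) and $2-2/q=s_\alpha$, we find

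$$Z(\tau)\le Z(2\tau)+C\tau^{s-s_\alpha}Z(\tau)^{1/q}\qquad(\tau\le1/2).$$

This implies

$$Z(\tau)^{1/(1+\alpha)}\le Z(2\tau)^{1/(1+\alpha)}+C\tau^{s-s_\alpha}.\tag{3.6}$$

Indeed, (3.6) is trivial if $Z(\tau)\le Z(2\tau)$, and otherwise we divide by $Z(\tau)^{1/q}$.

Iterate (3.6) until $2^m\tau\in(1/2,1]$, where $Z$ is bounded. By (3.5),

$$E_u(\tau)\le C\tau^{\alpha s_\alpha}\Big(1+\sum_{j=0}^{m-1}(2^j\tau)^{s-s_\alpha}\Big)^{\alpha}.$$

The expression in parentheses is $O(\tau^{s-s_\alpha})$ if $s<s_\alpha$, is $O(\ln(e/\tau))$ if $s=s_\alpha$, and is bounded if $s>s_\alpha$. This proves (3.3). $\square$

For polytopes, smoother coefficients can compensate for a small $\alpha$.

**THEOREM 3.4.** *Let the problem belong to $\mathcal P(s,\alpha)$ and let $U$ be a polytope. If $\alpha s>1$ or $\alpha=s=1$, every iterate has finitely many switchings.*

**PROOF.** Problem (2.3) always has a vertex-valued solution. By uniqueness, each iterate $u$ is therefore vertex-valued. If $\alpha=s=1$, the assertion follows from bounded variation.

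Let $\alpha s>1$, and let $a_1,\dots,a_N$ be the vertices, where we may assume $N\ge2$. Fix $t_*\in[0,1)$. Let $P_i$ be the Taylor polynomial of $\langle\sigma,a_i\rangle$ at $t_*$ of degree $m=\lceil s\rceil-1<s$. Its remainder is $O(|t-t_*|^s)$. Number the vertices so that $P_1\ge P_2\ge\dots\ge P_N$ immediately to the right of $t_*$.

Suppose $P_1\equiv P_2$. Replace $u$ on a short interval $[t_*,t_*+\ell]$ by $a_1$ or by $a_2$. Both resulting controls $v$ have $\Delta(v)\le C\ell^{1+s}$, and one of them has $\|v-u\|_1\ge\ell|a_1-a_2|/2$. Since $1+s>q$, this contradicts (3.2) as $\ell\to0$.

Hence $P_1-P_2\ge c(t-t_*)^m$ to the right of $t_*$. This dominates the remainders, so $u=a_1$ on a right neighbourhood of $t_*$. The same argument applies on the left, and compactness of $[0,1]$ completes the proof. $\square$

**NOTE.** If $u$ is optimal, strong convexity gives $\langle\varphi'(x(u)),x(v)-x(u)\rangle\le-c|x(v)-x(u)|^2$. Unless $D$ is a point, this implies (3.1), and hence (3.3), with $\alpha=1$. The loss of regularity for $\alpha<1$ thus belongs to the algorithm. The idea that maximizing a convex term forces nondegeneracy is familiar from unstable free boundary problems [6].

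**4. Construction of a terminal function.** We perturb $|x|^2$ so that a given sphere remains a level surface, while the length of the gradient acquires a sharp peak on it. The peak determines the outcome of Step 2. The norm $\|\chi\|_{2,\alpha}$ of $C^{2,\alpha}(\mathbb R^n)$ is chosen to dominate the operator norm of $\chi''$.

**LEMMA 4.1.** *For $0<\alpha\le1$, $0<R<1$, $0<\rho\le1$ and $\delta>0$, there is $\varepsilon>0$ with the following property. Suppose that $|\nu_0|=1$, $|l|\le\varepsilon$, $h(\nu_0)\ge(1+R)/2$, and*

$$h(\nu)\le h(\nu_0)+\langle l,\nu-\nu_0\rangle+\varepsilon|\nu-\nu_0|^{1+\alpha}\qquad(|\nu|=1).\tag{4.1}$$

*Then there is a function $\chi$ with $\|\chi\|_{2,\alpha}\le\delta$, supported in $|x-R\nu_0|\le\rho$ and vanishing on $|x|=R$, such that for $\varphi=|x|^2+\chi$:*

(a) *the maximum of $\pi$ on $|y|=R$ is positive and is attained only at $R\nu_0$;*

(b) *$\varphi'(R\nu_0)$ is a positive multiple of $\nu_0$.*

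*The number $\varepsilon$ depends only on $n$, $\alpha$, $R$, $\rho$ and $\delta$.*

**PROOF.** Put $d=h(\nu_0)-R\ge(1-R)/2$ and $z=x-R\nu_0$. For $0<\eta<1$, define

$$m=\frac{(1+\eta)l}{Rd},\qquad\zeta=\big(1-|z/\rho|^{1+\alpha}\big)_+^4,\qquad\theta=\zeta\,(\eta-\langle m,z\rangle),\qquad\chi=(|x|^2-R^2)\,\theta.$$

Away from $z=0$, the function $\chi$ is of class $C^3$. Near $z=0$, we use $|x|^2-R^2=2R\langle\nu_0,z\rangle+|z|^2$. It shows that $\chi$ is a polynomial plus finitely many functions that are smooth for $z\ne0$ and positively homogeneous of degree at least $2+\alpha$. Hence

$$\|\chi\|_{2,\alpha}\le C(n,\alpha,\rho)\,(\eta+|m|).$$

Fix $\eta$ so that $2C\eta\le\delta$. Then take $\varepsilon$ so small that $|m|\le\eta/4$.

On the sphere, write $x=R\nu$ and $w=\nu-\nu_0$, so that $z=Rw$ and $|z|\le2$. There $\theta\ge0$, and

$$\varphi'(R\nu)=2R(1+\theta)\nu,\qquad\pi(R\nu)=2R(1+\theta)\big(h(\nu)-R\big).$$

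This proves (b) and shows that $\pi(R\nu_0)>0$. We also have $1-\zeta\ge|z/2|^{1+\alpha}$ and

$$1+\theta=1+\eta-\langle m,z\rangle-(1-\zeta)(\eta-\langle m,z\rangle).$$

Together with (4.1), this gives

$$X:=\frac{1+\theta}{1+\eta}\le1-\frac{\langle l,w\rangle}d-c_0|w|^{1+\alpha},\qquad
Y:=\frac{h(\nu)-R}d\le1+\frac{\langle l,w\rangle}d+\frac\varepsilon d|w|^{1+\alpha},$$

where $c_0=\eta(R/2)^{1+\alpha}/4$. Require also that $\varepsilon<c_0(1-R)/2$. Then $X+Y<2$ for $w\ne0$. Since $X>0$, it follows that $\pi(R\nu)/\pi(R\nu_0)=XY<1$. $\square$

If a strongly convex function is constant on a sphere, it is smaller inside the sphere and larger outside. The spheres used below are therefore complete level surfaces.

The next theorem is a converse to Lemmas 3.1 and 3.2.

**THEOREM 4.2.** *Let $U\subset\mathbb R^r$ be convex and compact. Suppose that $\sigma\in\operatorname{Lip}^s$ and a nonconstant $u\in V$ satisfy (3.2). Then there are a problem in $\mathcal P(s,\alpha)$ with control set $U$ and $n=r+1$, and a constant control $u^0$, for which Algorithm 2.1 necessarily gives $u^1=u$.*

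**PROOF.** Choose $\lambda>0$ so that $\lambda\Delta(v)\le1/2$ on $V$. For $\kappa>0$, consider the system

$$\dot x_1=\lambda\langle\sigma(t),v\rangle,\qquad(\dot x_2,\dots,\dot x_{r+1})=\kappa v.$$

It satisfies Definition 2.2(a). Choose the initial state so that $x(u)=e_1$. Then

$$x(v)=\Big(1-\lambda\Delta(v),\ \kappa\int_0^1(v-u)\,dt\Big).$$

Take $u^0\equiv\int_0^1u\,dt$. By (3.2), the number $R=|x(u^0)|=1-\lambda\Delta(u^0)$ lies in $(0,1)$. It does not depend on $\kappa$.

For a unit vector $\nu$, inequality (3.2) and Young's inequality give

$$\langle\nu,x(v)\rangle\le1-\lambda c\|v-u\|_1^q+\kappa|\nu-e_1|\,\|v-u\|_1\le1+C\kappa^{1+\alpha}|\nu-e_1|^{1+\alpha}.$$

Also $h(e_1)=1$. For small $\kappa$, Lemma 4.1 therefore applies with $\nu_0=e_1$, $l=0$ and $\rho=\delta=1$. The resulting $\varphi$ is strongly convex. Step 2 selects $Re_1$, and by (3.2) the only possible result of Step 4 is $u$. $\square$

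Perturbing on a sequence of spheres determines the whole run.

**THEOREM 4.3.** *Assume condition (a) of Definition 2.2, and let $x(u_*)=e_1$. Suppose that unit vectors $\nu_j\to e_1$, controls $u_j\ne u_*$ with $\|u_j-u_*\|_1\to0$, and numbers $\varepsilon_j\to0$ satisfy*

$$\langle\nu_j+z,\,x(v)-x(u_j)\rangle\le\tfrac14|z|^2+\varepsilon_j|z|^{1+\alpha}\qquad(v\in V,\ z\in\mathbb R^n).\tag{4.2}$$

*Suppose that (4.2) also holds with $(e_1,u_*,0)$ in place of $(\nu_j,u_j,\varepsilon_j)$. Let $u^0\ne u_*$ and $x(u^0)\ne0$.*

*Then there is a strongly convex $\varphi$, locally of class $C^{2,\alpha}$, for which $u_*$ is the only optimal control, the algorithm started at $u^0$ never stops, and its iterates form a subsequence of $\{u_j\}$.*

**PROOF.** If $\nu=\nu_j+z$ is a unit vector, then $\langle\nu_j,z\rangle=-|z|^2/2$. Hence (4.2) gives

$$h(\nu)\le h(\nu_j)+\langle x(u_j)-\nu_j,\,z\rangle-\tfrac14|z|^2+\varepsilon_j|z|^{1+\alpha}.\tag{4.3}$$

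Here $x(u_j)-\nu_j\to0$ and $h(\nu_j)=\langle\nu_j,x(u_j)\rangle\to1$.

In the same way, $h(\nu)\le1-|\nu-e_1|^2/4$ for unit $\nu$. Thus every point of $D$ other than $e_1$ lies in the open unit ball. By Lemma 3.1, only $u_*$ reaches $e_1$. So $|x(v)|<1$ for every $v\ne u_*$.

Put $R_{-1}=0$ and $R_0=|x(u^0)|$. Given $R_{k-1}<R_k<1$, take the number $\varepsilon$ of Lemma 4.1 for

$$R=R_k,\qquad\rho=\tfrac14\min\{1-R_k,\ R_k-R_{k-1}\},\qquad\delta=2^{-k-1}.$$

By (4.3), the hypotheses of that lemma hold with $\nu_0=\nu_j$ for all large $j$. Choose such an index $j_k$, larger than the previous ones. Let $\chi_k$ be the resulting function, and put $R_{k+1}=|x(u_{j_k})|$. Then

$$(1+R_k)/2\le h(\nu_{j_k})\le R_{k+1}<1.$$

The support of $\chi_k$ meets neither the unit sphere nor any sphere $|x|=R_i$ with $i\ne k$. Define

$$\varphi(x)=|x|^2+\sum_{k\ge0}\chi_k(x).$$

The series converges in $C^{2,\alpha}$, and its norm is at most $1$. So $\varphi$ is strongly convex. It equals $1$ on the unit sphere, which makes $u_*$ the only optimal control.

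On $|x|=R_k$, the function $\varphi$ and its gradient agree with those of $|x|^2+\chi_k$. By induction, Lemmas 4.1 and 3.1 give $y_k=R_k\nu_{j_k}$, $\pi(y_k)>0$ and $u^{k+1}=u_{j_k}$. $\square$

**5. Sharpness of the estimates.** For $U=[-1,1]$ and $u=\operatorname{sign}\sigma$, the usual measure condition (compare [10])

$$\operatorname{mes}\{t:|\sigma(t)|\le a\}\le Ca^\alpha\qquad(a>0)\tag{5.1}$$

implies (3.2). Indeed, $\Delta(v)=\int|\sigma||v-u|\ge a(\|v-u\|_1-2Ca^\alpha)$, and we may choose $a$ with $4Ca^\alpha=\|v-u\|_1$.

**THEOREM 5.1.** *Let $\alpha s\le1$ and $(s,\alpha)\ne(1,1)$. There are a problem in $\mathcal P(s,\alpha)$ with $n=2$ and $U=[-1,1]$, and a constant $u^0$, for which $u^1$ has infinitely many switchings. If $s<s_\alpha$, we can also achieve $E_{u^1}(\tau)\ge c\tau^{\alpha s}$ for all small $\tau$.*

**PROOF.** By Theorem 4.2, it suffices to find $\sigma\in\operatorname{Lip}^s$ that satisfies (5.1) and whose sign $u$ has the stated properties.

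First let $s<s_\alpha$, so that $s<2$ and $\beta=\alpha s<1$. Put $t_j=j^{-\beta/(1-\beta)}$ for $j\ge1$. The lengths $d_j=t_j-t_{j+1}$ decrease and are of order $j^{-1/(1-\beta)}$. Define $\sigma(0)=0$ and

$$\sigma(t)=(-1)^j\left(\frac{(t-t_{j+1})(t_j-t)}{d_j}\right)^{s}\qquad(t_{j+1}\le t\le t_j).\tag{5.2}$$

By scaling, all pieces have the same $\operatorname{Lip}^s$ seminorm. They vanish at their endpoints, together with their first derivatives if $s>1$. Hence $\sigma\in\operatorname{Lip}^s$.

On each piece, $|\sigma(t)|^{1/s}$ is at least half the distance from $t$ to the nearer endpoint. Therefore

$$\operatorname{mes}\{|\sigma|\le a\}\le\sum_j\min\{d_j,\,4a^{1/s}\}\le Ca^{\beta/s}=Ca^\alpha.$$

Each $j\ge2$ with $d_j\ge\tau$ contributes $2\tau$ to $E_u(\tau)$, from the interval $(t_j-\tau,t_j)$. For small $\tau$ there are at least $c\tau^{\beta-1}$ such indices. Thus $E_u(\tau)\ge c\tau^\beta$.

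In the remaining cases $\alpha<1$. Take $\sigma(t)=t^{1/\alpha}\sin\ln t$, which changes sign infinitely often. The estimates $|\sigma^{(i)}(t)|\le C_it^{1/\alpha-i}$ show that $\sigma\in\operatorname{Lip}^{1/\alpha}\subset\operatorname{Lip}^s$. Between consecutive zeros $e^{-\pi}d$ and $d$, the set $\{|\sigma|\le a\}$ has measure at most $C\min\{d,\,ad^{1-1/\alpha}\}$. Summing over $d=e^{-j\pi}$, $j\ge0$, gives (5.1). $\square$

The irregularity can persist through the whole run.

**THEOREM 5.2.** *Let $0<\alpha<1$. There are problems of the following two kinds on which Algorithm 2.1, started at $u^0\equiv0$, never stops.*

(a) *The problem belongs to $\mathcal P(1,\alpha)$, with $n=2$ and $U=[-1,1]$. Its only optimal control is $u\equiv1$. Every iterate satisfies $E_{u^k}(\tau)\ge c_k\tau^\alpha$ for small $\tau$, and hence has infinitely many switchings.*

(b) *The problem belongs to $\mathcal P(s,\alpha)$ for all $s$. The set $U\subset\mathbb R^3$ is convex and compact, and the system is*

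$$\dot x_1=x_2+u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_3.\tag{5.3}$$

*Its only optimal control is a polynomial. Every iterate satisfies $E_{u^k}(\tau)\ge c_k\tau^{2\alpha/(1+\alpha)}$ for small $\tau$, and hence has infinite variation.*

*In both statements, $c_k>0$ and the range of $\tau$ may depend on $k$.*

**PROOF.** We verify the hypotheses of Theorem 4.3. In both cases the initial state is chosen so that $x(u_*)=e_1$.

(a) Let $\sigma_0$ be the function (5.2) with $s=1$. It is $1$-Lipschitz, vanishes at $0$ and $1$, and satisfies $|\sigma_0|\le1/4$. Put $a_j=4^{-j}$ for $j\ge1$. Define $b(0)=0$ and

$$b(t)=a_j\big(1+\sigma_0(t/a_j-1)\big)\qquad(a_j\le t\le2a_j).$$

On $[2a_j,4a_j]$, let $b$ increase linearly from $a_j$ to $4a_j$. Then $b$ is Lipschitz and $t/3\le b(t)\le1$. We claim that

$$\operatorname{mes}\{|b-a_j|\le y\}\le9y+Ca_j^{1-\alpha}y^\alpha\qquad(y>0).\tag{5.4}$$

If $y\le a_j/2$, this set lies in $[a_j/2,4a_j]$. The two linear pieces there contribute at most $4y/3$, and the middle piece contributes at most $Ca_j(y/a_j)^\alpha$. If $y>a_j/2$, the set lies in $\{b\le3y\}\subset[0,9y]$. The latter argument also proves (5.4) with $0$ in place of $a_j$.

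Take $A=0$, $B=\lambda(b,1)^T$ with $\lambda=1/576$, and

$$\nu_j=\frac{(1,-a_j)}{\sqrt{1+a_j^2}},\qquad u_j=\operatorname{sign}(b-a_j),\qquad u_*\equiv1.$$

The left side of (4.2) is at most

$$\lambda\int_0^1\Big(2|z|-\tfrac12|b-a_j|\Big)|v-u_j|\,dt\le4\lambda|z|\operatorname{mes}\{|b-a_j|\le4|z|\}.$$

By (5.4), inequality (4.2) holds with $\varepsilon_j=Ca_j^{1-\alpha}$, and it also holds for $(e_1,u_*,0)$. Moreover, $u_j\to u_*$ in $L_1$, and the second coordinate of $x(u^0)$ is $-\lambda\ne0$. Thus Theorem 4.3 applies. Each $u_j$ contains a rescaled copy of $\operatorname{sign}\sigma_0$, which gives the lower bound.

(b) Put $\beta=2\alpha/(1+\alpha)<1$. The Weierstrass function

$$W(\xi)=\sum_{j\ge1}2^{-j\beta}\cos(2^j\pi\xi)$$

is bounded and $\beta$-Hölder. For $\lambda>0$, let $U$ be the convex hull of the curve

$$w(\xi)=\lambda\big(-\xi^2/2,\ \xi,\ (\xi-1)_+W(\xi)\big),\qquad0\le\xi\le2.$$

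For system (5.3) we have $G(t)v=(v_1+(1-t)v_2,\,v_2,\,v_3)$. For $0\le a\le1$, set

$$\nu_{(a)}=\frac{(1,a,0)}{\sqrt{1+a^2}},\qquad u_{(a)}(t)=w(1+a-t).$$

The control $u_*=u_{(0)}$ is a polynomial, and $u_{(a)}\to u_*$ uniformly as $a\to0$.

Write $y=|\xi-(1+a-t)|$. Direct calculation gives

$$\big\langle\nu_{(a)},G(t)(w(\xi)-u_{(a)}(t))\big\rangle=-\frac{\lambda y^2}{2\sqrt{1+a^2}},\qquad|w(\xi)-u_{(a)}(t)|\le C\lambda(y+ay^\beta).$$

The second estimate uses $(a-t)_+\le a$. A linear function attains its maximum over $U$ on the curve. Since $2/(2-\beta)=1+\alpha$, Young's inequality yields

$$\langle\nu_{(a)}+z,\,x(v)-x(u_{(a)})\rangle\le\lambda\sup_{y\ge0}\Big(-\frac{y^2}4+C|z|(y+ay^\beta)\Big)\le C'\lambda\big(|z|^2+(a|z|)^{1+\alpha}\big).$$

Fix $\lambda$ with $C'\lambda\le1/4$. We have $0=w(0)\in U$, and the second coordinate of $x(u^0)$ is $-\lambda/2\ne0$. Theorem 4.3 therefore applies along $a=1/j$.

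It remains to estimate $E_{u_{(a)}}$ for $a>0$. Choose an integer $m\ge1$ and an interval $S\subset[1+a/2,\,1+3a/4]$ of length $2^{1-m}$. Let $W_m$ be the part of $W$ with $j\ge m$. It has period $|S|$, and $W-W_m$ is smooth. For small $\tau$, the third component of $u_{(a)}$ gives

$$E_{u_{(a)}}(\tau)\ge\frac{\lambda a}2\int_S|\delta_\tau W_m|\,d\xi-C_a\tau.$$

Choose $j\ge m$ with $1/2<2^j\tau\le1$. The Fourier coefficient at frequency $2^j\pi$ shows that the integral is at least

$$\tfrac12|S|\,2^{-j\beta}\big|e^{\mathrm i\pi2^j\tau}-1\big|\ge\tfrac12|S|\tau^\beta.$$

Since $\beta<1$, the lower bound follows. $\square$

The critical case requires a logarithmic gain in (3.2). We obtain it by letting all frequencies of two lacunary series contribute with the same sign. The splitting of their product by frequency is borrowed from Bony's paraproduct [1].

**THEOREM 5.3.** *Let $0<\alpha<1$ and $s=s_\alpha$. There are a problem in $\mathcal P(s,\alpha)$ with $n=5$ and a convex compact $U\subset\mathbb R^4$, and a constant $u^0$, for which*

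$$E_{u^1}(\tau)\ge c\,\tau^{\alpha s}\ln^\alpha(e/\tau)\qquad\text{for all small }\tau.$$

**PROOF.** Put $\beta=\alpha s=2-s\in(0,1)$ and identify $\mathbb R^2$ with $\mathbb C$. Let $\Lambda\ge2$ be an integer to be chosen, and for $j\ge1$ define

$$N_j=2\pi\Lambda^j,\qquad f_j(t)=N_j^{-s}e^{\mathrm iN_jt},\qquad w_j(t)=j^\alpha N_j^{-\beta}e^{\mathrm iN_jt}.$$

Put $f=\sum f_j$, $w=\sum w_j$, and

$$H=t^2+\sum_{k<j}\langle w_k,f_j\rangle,\qquad M=2t+\sum_{k<j}\langle w_k',f_j\rangle-\sum_{k\ge j}\langle w_k,f_j'\rangle.$$

All these series converge absolutely and uniformly. Define

$$\sigma=(1,\,t,\,f),\qquad u=\big(H-tM-\langle w,f\rangle,\ M,\ w\big),\qquad U=\operatorname{conv}u([0,1]).$$

*Continuity estimates.* Termwise differentiation shows that $H$ and $f$ are Lipschitz. Splitting the series for $f'$ at $N_j\approx1/\tau$ shows that $f'$ is $(s-1)$-Hölder. Thus $\sigma\in\operatorname{Lip}^s$.

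The same splitting shows that a series has modulus of continuity $O(\omega)$ if its $j$th term is $O(j^\alpha N_j^{-\beta})$ and has derivative $O(j^\alpha N_j^{1-\beta})$. This applies to $w$. It also applies to $M-2t$ once the terms are grouped by the larger index. Hence

$$|u(t')-u(t)|\le C\,\omega(|t'-t|).\tag{5.5}$$

*Growth.* Let $t,t'\in[0,1]$ and $\tau=t'-t\ne0$. From the definitions,

$$\begin{aligned}\langle\sigma(t'),u(t')-u(t)\rangle&=H(t')-H(t)-\tau M(t)-\langle w(t),f(t')-f(t)\rangle\\&=\tau^2+\sum_{k<j}P_{kj}-\sum_{k\ge j}Q_{kj},\end{aligned}\tag{5.6}$$

where

$$\begin{aligned}P_{kj}&=\langle w_k(t')-w_k(t),f_j(t')\rangle-\tau\langle w_k'(t),f_j(t)\rangle,\\Q_{kj}&=\langle w_k(t),\,f_j(t')-f_j(t)-\tau f_j'(t)\rangle.\end{aligned}$$

Let $L$ be the number of indices $j$ with $N_j|\tau|\le1$, and put $S=\sum_{j\le L}j^\alpha$. The diagonal terms satisfy

$$-\sum_jQ_{jj}=\sum_jj^\alpha N_j^{-2}(1-\cos N_j\tau)\ge S\tau^2/3.$$

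For the other terms, put $b_j=j^\alpha\min\{\tau^2,|\tau|/N_j\}$. The moduli of $f_j$, $w_k$ and their derivatives are constant in $t$. Taylor's formula gives

$$|P_{kj}|\le\min\Big\{\tfrac12\tau^2|w_k''||f_j|+\tau^2|w_k'||f_j'|,\ \ 2|\tau||w_k'||f_j|\Big\}\le2\Lambda^{-(j-k)(s-1)}b_j\qquad(k<j),$$

$$|Q_{kj}|\le|w_k|\min\Big\{\tfrac12\tau^2|f_j''|,\ 2|\tau||f_j'|\Big\}\le2(1+k-j)\Lambda^{-(k-j)\beta}b_j\qquad(k>j).$$

Fix $\Lambda$, depending only on $\alpha$, so large that these bounds sum to at most $\frac1{30}\sum_jb_j$. Since $N_{L+1+i}|\tau|\ge2^i$,

$$\sum_jb_j\le\Big(S+(L+1)^\alpha\sum_{i\ge0}(1+i)2^{-i}\Big)\tau^2\le(5S+4)\tau^2.$$

Therefore (5.6) is at least

$$\tfrac16(1+S)\tau^2\ge c\,\tau^2\ln^{1+\alpha}(e/|\tau|)=c\,\omega(|\tau|)^q.$$

By (5.5), the inequality $\langle\sigma(t'),u(t')-v\rangle\ge c|u(t')-v|^q$ holds for every $v\in u([0,1])$. It extends to all $v\in U$ by convexity. Integration and Jensen's inequality give (3.2). By Theorem 4.2, the control $u$ is a first iterate.

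*Lower bound.* The function $w$ has period $1$. For small $\tau>0$, we have $1/\Lambda<N_L\tau\le1$. The Fourier coefficient at frequency $N_L$ gives

$$E_u(\tau)\ge\int_0^1|\delta_\tau w|\,dt-C\tau\ge L^\alpha N_L^{-\beta}\big|e^{\mathrm iN_L\tau}-1\big|-C\tau\ge c\,\omega(\tau).\qquad\square$$

Only the case $\alpha=1$, $s\ge1$ remains. There $\sigma(t)=t-1/2$ satisfies (5.1), and Theorem 4.2 gives a first iterate with $E_{u^1}(\tau)=2\tau$ for $\tau\le1/2$. Thus (3.3) is attained in every class $\mathcal P(s,\alpha)$, as listed in Table 5.1.

TABLE 5.1.

| Parameters | Worst-case order of $E_{u^k}(\tau)$ | Example |
|---|---|---|
| $s<s_\alpha$ | $\tau^{\alpha s}$ | Theorem 5.1 |
| $s=s_\alpha$, $\alpha<1$ | $\tau^{\alpha s}\ln^\alpha(e/\tau)$ | Theorem 5.3 |
| $s>s_\alpha$, $\alpha<1$ | $\tau^{2\alpha/(1+\alpha)}$ | Theorem 5.2(b) |
| $s\ge1$, $\alpha=1$ | $\tau$ | $\sigma(t)=t-1/2$ |

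**6. Conclusions.** For Algorithm 2.1 with exact steps, and the classes $\mathcal P(s,\alpha)$ of Definition 2.2, we have proved the following.

(1) The worst-case $L_1$ modulus of continuity of the iterates has order $\omega$, given by (2.4).

(2) The iterates have bounded variation for every problem in the class if and only if $\alpha=1$ and $s\ge1$.

(3) The iterates have finitely many switchings for every problem in the class whose control set is a polytope if and only if $\alpha s>1$ or $\alpha=s=1$.

(4) For each $\alpha<1$, a problem in $\mathcal P(1,\alpha)$ can have a constant optimal control while all its iterates chatter.

The examples for (3) and (4) use $U=[-1,1]$, which is a simple set in the sense of [3, 4]. The control sets in Theorems 5.2(b) and 5.3 are convex hulls of curves, and we do not claim that they are simple. None of the examples affects the convergence in value established in [4].
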